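# Error-Free Clustering of the Degree-Corrected Stochastic Block Model with Outliers: A Phase Transition in the Pareto Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degree-corrected stochastic block model with $m$ adversarial outliers, guarantees of exact recovery end when $m$ reaches the typical degree $H$. We ask which inliers can still be clustered without a single error if the algorithm may leave nodes unassigned. For sparse graphs with Pareto degrees of shape $\alpha$, they turn out to be the inliers of *low* degree. The degree cutoff falls in steps as $m$ passes explicit powers of $H$, and its values follow the recursion of the Potts model on a tree with branching number $\alpha-1$. For two clusters with densities $p>q$, a constant fraction of the inliers can be clustered against $n^{1/2-c}$ outliers if and only if $\alpha>2p/(p-q)$. A polynomial-time algorithm attains the optimal fraction. The matching lower bound comes from an attack that moves an inlier to another cluster while leaving the distribution of the graph asymptotically unchanged.

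## 1 Introduction

Clustering methods for real networks must cope with nodes that follow no model. Cai and Li (2015) added $m$ arbitrarily connected outliers to the Stochastic Block Model (SBM) and showed that a semidefinite program can still cluster every inlier correctly. Qian, Chen and Minca (2019) extended this result to the Degree-Corrected Stochastic Block Model (DCSBM). Both guarantees need $m$ to be at most of the order of an inlier's expected degree.

Later work tolerates much more corruption by accepting mistakes. Liu and Moitra (2022) attain the minimax error rate of the SBM up to an additive $O(m/n)$, and Ding et al. (2025) improve the dependence on the number of clusters. Hopkins et al. (2026) approach the optimal accuracy at constant degree under edge corruptions. These results bound the number of wrong labels but do not say which labels are right.

In this paper we keep the requirement of no mistakes and let the algorithm abstain. Three features of the model of Qian, Chen and Minca shape the answer:

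- **Added outliers:** Outliers can give an inlier new neighbors but cannot remove its old ones. A disguise therefore raises the inlier's degree.
- **Heterogeneous degrees:** A raised degree is not suspicious in itself.
- **Pareto tails:** Their experiments use Pareto degrees, and they suggest that a broad range of degrees strengthens the adversary. We measure this effect exactly.

### 1.1 Our Contributions

We determine the largest fraction of inliers that can be labelled with no error, including its constant, and attain it in polynomial time. For light enough tails the guarantee holds against $n^{1/2-c}$ outliers, even at polylogarithmic degree. The error-free guarantees above allow only polylogarithmically many outliers there. Two difficulties have to be overcome.

(1) To disguise an inlier, the adversary can also disguise its neighbors, their neighbors, and so on. We construct a recursive attack of this kind that no test can detect.

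(2) The algorithm must resist every attack. We find a count of neighbors that disguises cannot lower, and its recursion coincides with that of the attack.

The closest earlier notion we know is the robustly reliable learner of Balcan et al. (2022), which may abstain but must not err after points are added to its training set. Robustness certificates on graphs, such as those of Bojchevski and Günnemann (2019), concern the stability of a given classifier rather than its correctness.

Several of our tools are borrowed. The initialization is the program of Chen, Li and Xu (2018), analyzed in the manner of Guédon and Vershynin (2016) and refined by voting as in Gao et al. (2018). Indistinguishability attacks on block models appear in Makarychev et al. (2016) and Moitra et al. (2016), and tree couplings for the DCSBM in Gulikers et al. (2018). Our attack with $\sqrt n$ outliers was suggested by Buss's quadratic kernel for vertex cover (Buss and Goldsmith, 1993).

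### 1.2 Notation

We write $\mathbf J$ for the all-one matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The number of neighbors of $i$ in a set $U$ is $e(i,U)$. Limits are taken as $n\to\infty$, and "whp" means with probability $1-o(1)$. Two laws are *close* if their total variation distance is $o(1)$. A set is *negligible* if its size is at most $n^{1-c}$ for a constant $c>0$. Constants $c,C$ may depend on all fixed parameters.

## 2 Problem Setup

Fix $r\ge2$, $\alpha>1$ and the ratio $p/q>1$. Each node $i$ of the inlier set $I$, $|I|=n$, has an independent *type* $\xi_i=(\sigma_i,\theta_i)$ with law $\mu$. Under $\mu$, the cluster $\sigma_i$ is uniform on $[r]$, and the *weight* $\theta_i$ is independent of it with $\mathbb P(\theta_i\ge x)=x^{-\alpha}$ for $x\ge1$. Given the types, inliers are joined independently with probability

$$\phi(\xi_i,\xi_j)=\min\{1,\theta_i\theta_jB_{\sigma_i\sigma_j}\},\qquad B_{aa}=p,\quad B_{ab}=q\ \ (a\ne b).$$

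We call a graph generated in this way, on any number of nodes, a *clean sample*.

Let $\bar\theta=\alpha/(\alpha-1)$ and $H=n\bar\theta(p+(r-1)q)/r$, so that inlier $i$ has about $\theta_iH$ inlier neighbors. We assume throughout that

$$H=n^{o(1)},\qquad H/\log n\to\infty,\qquad\text{and, if }\alpha<2,\quad \log H/\log\log n\to\infty. \tag{2.1}$$

An adversary sees the types and the edges. It adds $m$ outliers, chooses all edges incident to them, and permutes the nodes. The *mimicking* adversary generates its outliers as if they were inliers, so its output is a clean sample on $n+m$ nodes.

A procedure knows $n,m,r,\alpha,p,q$. It maps the observed graph to labels $\hat\sigma_u\in[r]\cup\{\bot\}$, where $\bot$ means unassigned. It *makes no error* if, after some permutation of $[r]$, we have $\hat\sigma_i\in\{\sigma_i,\bot\}$ for all $i\in I$. It is **sound** if it makes no error whp, uniformly over adversaries. We seek a sound procedure that labels as many inliers as possible.

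## 3 Algorithm: An Auditing Approach

Set

$$\gamma=\alpha-1,\qquad P=\frac{p}{p+(r-1)q},\qquad Q=\frac{q}{p+(r-1)q}.$$

An inlier has about a fraction $P$ of its neighbors in its own cluster and $Q$ in each other cluster. About a fraction $x^{-\gamma}$ of its neighbors have weight at least $x$.

We first explain the idea informally. An inlier of type $(a,\theta)$ has $P\theta H$ neighbors in cluster $a$, while a genuine member of another cluster with weight $\hat\theta$ has $Q\hat\theta H$. A disguise thus needs $\hat\theta\ge(p/q)\theta\ge p/q$, which suggests that nodes of smaller apparent weight are safe.

The adversary can do better by disguising neighbors too. Suppose that this multiplies their weights by at least $t$. Then it cannot lower the number of neighbors that appear to lie in cluster $a$ *or* to have weight at least $t$. Comparing this count for the two kinds of node gives $\hat\theta\ge F(t)\theta$, where

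$$F(t)=\frac{P+(1-P)t^{-\gamma}}{Q+(1-Q)t^{-\gamma}}. \tag{3.1}$$

**Our Algorithm.** The tuning parameters $K,h,\eta,\zeta,L$ and $(t_j,x_j)_{0\le j\le L}$ are specified in Section 6.1.

1. **Trim.** Delete the nodes of degree above $D=m+2Hn^{1/\alpha}\log n$. Let $\mathbf A$ and $\mathbf d=(d_u)$ be the adjacency matrix and degree vector of what remains. Put $\hat\theta_u=d_u/H$.

2. **Initialize.** With $\lambda=(p+q)/(2H^2)$, let $\hat{\mathbf X}$ maximize $\langle\mathbf X,\mathbf A-\lambda\mathbf d\mathbf d^T\rangle$ subject to $\mathbf X\succeq0$ and $0\le\mathbf X\le\mathbf J$. Choose $r$ rows of $\hat{\mathbf X}$ as centers, minimizing the total $\ell_1$ distance from the rows to their nearest centers. Let $c_0(u)$ be the index of the center nearest to row $u$.

3. **Vote.** A *voter* is a node with $\hat\theta_u\le K$ that lies on no cycle of length at most $2h$ formed by such nodes. Set $c_{k+1}(u)=a$ if $a$ is the only label that $c_k$ gives to at least $\frac{P+Q}{2}d_u$ voters adjacent to $u$. Otherwise set $c_{k+1}(u)=\bot$. Let $\hat c$ be the result of $\lceil\log_2n\rceil+2$ rounds.

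4. **Audit.** A node $u$ with $\hat c(u)\ne\bot$ is *eligible at level $j$* if it is a voter (when $\alpha\ge2$), or if $\hat\theta_u\ge x_j/2$ (when $\alpha<2$). Let $R_0$ be the set of nodes eligible at level $0$. Given $R_j$, let $N_j(u,a)$ count the neighbors $v$ of $u$ that have $\hat\theta_v\ge(1-\eta)x_j$ and satisfy
$$v\notin R_j,\qquad\text{or}\qquad \hat c(v)=a,\qquad\text{or}\qquad\hat\theta_v\ge(1-\eta)t_jx_j. \tag{3.2}$$
Let $R_{j+1}$ consist of the nodes $u$ eligible at level $j+1$ for which
$$N_j(u,a)\le(1+\zeta)\,d_u\,x_j^{-\gamma}\big(Q+(1-Q)t_j^{-\gamma}\big)\quad\text{for all }a\ne\hat c(u). \tag{3.3}$$

5. **Output** $\hat c(u)$ if $u\in R_L$ and $\hat\theta_u<(1-\eta)t_L$. Otherwise output $\bot$.

The running time is polynomial, since $r$ is fixed and the program need only be solved to additive error one.

## 4 Theoretical Guarantees

### 4.1 Additional Notations and Preliminary Facts

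Define

$$\rho_0=\infty,\quad\rho_{\ell+1}=F(\rho_\ell),\qquad\qquad s_0=0,\quad s_{\ell+1}=1+\frac{s_\ell}{\min\{\gamma,1\}}.$$

Thus $\rho_1=p/q$, and $s_\ell=\ell$ when $\alpha\ge2$. The map $F$ is increasing and $F(1)=1$. Hence $\rho_\ell>1$, and $\rho_\ell$ decreases to the largest fixed point $\rho_*$ of $F$.

For integer $\gamma$, the number $\rho_\ell^\gamma$ is the odds ratio at the root of the $r$-state Potts model on a $\gamma$-ary tree of depth $\ell$, with edge weights $p,q$ and constant boundary condition (see Häggström, 1996, for this model). We need only the following elementary facts.

For $t>1$, the value $F(t)$ increases strictly with $\alpha$, with limit $p/q$. Let

$$\alpha_c=\inf\{\alpha: F(t)>t\text{ for some }t>1\}.$$

- If $\alpha\le2$ and $t>1$, then $F(t)<Pt+1-P<t$. So $2\le\alpha_c<\infty$.
- If $\alpha<\alpha_c$, then $\rho_*=1$, by strict monotonicity in $\alpha$.
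- If $\alpha>\alpha_c$, then $\rho_*>1$ and $F(t)>t$ for all $t$ slightly below $\rho_*$. Indeed, $F(t)-t$ has the sign of $-Qt^{\gamma+1}+Pt^\gamma-(1-Q)t+1-P$, which by Rolle's theorem has at most three positive zeros counted with multiplicity. If it were negative on both sides of $\rho_*$, it would have a double zero there, a zero in $(1,\rho_*)$ and a zero at $1$.

### 4.2 Guarantee for Error-Free Clustering

**Theorem 1.** *Assume (2.1), and define a cutoff $\rho$ in three regimes, where $c>0$ is fixed.*

- *(a) If $m=H^{s+o(1)}$ with $s_\ell<s<s_{\ell+1}$, let $\rho=\rho_\ell$.*
- *(b) If $\log m/\log H\to\infty$ and $m\le n^{1/2-c}$, let $\rho=\rho_*$. When $r\ge3$, assume here that $\alpha\ne\alpha_c$.*
- *(c) If $m\ge n^{1/2+c}$, let $\rho=1$.*

*Then the following hold.*

*(i) For each fixed $w\in[1,\rho)$, the algorithm can be tuned so that whp, for all choices of the outliers, it makes no error and labels all but a negligible set of the inliers with $\theta_i\le w$.*

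*(ii) There is an adversary against which every sound procedure labels, in expectation, only $o(n)$ inliers with $\theta_i\ge\rho$. In regimes (a) and (b) it is the mimicking adversary.*

*Consequently, the supremum of the asymptotic fractions of inliers that sound procedures can guarantee to label is $1-\rho^{-\alpha}$.*

Part (ii) forces abstention even on a clean sample, because a clean-looking graph may be a forgery.

**Theorem 2.** *Assume (2.1), fix $\ell\ge1$ and $c>0$, and let $H^{s_\ell+c}\le m\le n^{2/3}$. Given a uniformly random inlier $v$, an adversary can produce a graph $G$ and apparent types $\tilde\xi=(\tilde\sigma,\tilde\theta)$ for all nodes such that:*

- *$(G,\tilde\xi,v)$ is close in law to a clean sample on $n+m$ nodes with a uniformly random marked node, conditioned on that node having weight at least $\rho_\ell$;*
- *whp $\tilde\sigma_v\ne\sigma_v$, $\tilde\theta_v=\rho_\ell\theta_v$, and $\tilde\xi_i=\xi_i$ for all but $H^{O(1)}$ inliers.*

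We spell out some special cases.

- **Two clusters.** With $\rho_\ell=e^{2u_\ell}$, the recursion reads $\tanh u_{\ell+1}=\frac{p-q}{p+q}\tanh(\gamma u_\ell)$. The map $u_\ell\mapsto u_{\ell+1}$ is strictly concave on $(0,\infty)$ and has slope $\gamma\frac{p-q}{p+q}$ at zero. Hence
$$\rho_*>1\iff\alpha>\alpha_c=\frac{2p}{p-q}.$$
For $\alpha\le\alpha_c$, a large enough fixed power of $H$ outliers drives the optimal fraction below any given positive constant.
- **Few outliers.** For $\ell=0$ the fraction is one. This is the range of $m$ in Cai and Li (2015) and Qian, Chen and Minca (2019).
- **Nearly homogeneous degrees.** As $\alpha\to\infty$ we have $\rho_*\to p/q$, so the fraction in regime (b) tends to one. The loss below $\sqrt n$ outliers is therefore due to heterogeneity.

The misclassification rate does not reveal these transitions. Throughout regime (a), the intermediate labelling $\hat c$ is correct outside a negligible set. It also never mislabels inliers of degree much larger than $m$, but for $m\gg H$ there are only $o(n)$ of those.

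Theorem 1 does not cover the boundary cases $s=s_\ell$ and $m=n^{1/2+o(1)}$, or regime (b) at $\alpha=\alpha_c$ for $r\ge3$.

## 5 Numerical Illustration

The experiments of Qian, Chen and Minca use $r=2$ and $q=p/3$, often with shape $1.7$. In that setting $\alpha_c=3$. The table evaluates the limiting fraction $1-\rho^{-\alpha}$ from our formulas; it is not a simulation.

| shape $\alpha$ | $\ell=1$ | $\ell=2$ | $\ell=3$ | regime (b) |
|---|---|---|---|---|
| 1.7 | 0.85 | 0.47 | 0.20 | 0 |
| 2 | 0.89 | 0.64 | 0.40 | 0 |
| 3 | 0.96 | 0.92 | 0.88 | 0 |
| 4 | 0.99 | 0.98 | 0.98 | 0.98 |

## 6 Proof of Theorems 1 and 2

### 6.1 Roadmap of the Proof

Steps 1 and 2 construct graphs with two valid explanations that disagree about one inlier. Step 3 bounds the errors of $\hat c$. Step 4 shows that the audit removes every error that could reach the output, while rejecting few other nodes.

Write $\Pi_{aa}=P$ and $\Pi_{ab}=Q$ for $a\ne b$. Let $\nu$ be the law on $[1,\infty)$ with tail $x^{-\gamma}$. For a type $(a,\theta)$, define the measure

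$$\Lambda_{a,\theta}(b,dx)=n\theta xB_{ab}\,\mu(b,dx)=\theta H\,\Pi_{ab}\,\nu(dx).$$

Part (i) of Theorem 1 is vacuous when $\rho=1$. So it suffices to tune the algorithm in regime (a), and in regime (b) with $\alpha>\alpha_c\ge2$. Put $\kappa=(P-Q)/6$.

*Ratios.* In (a), take $L=\ell$, $t_0=\infty$ and $t_{j+1}=F(t_j)/(1+\zeta)$. In (b), take $L=\lceil\log_2n\rceil+1$ and $t_j\equiv t$, where $w<t<F(t)$. For a small constant $\zeta>0$, both choices give

$$t_j>1,\qquad t_L>w,\qquad(1+\zeta)t_{j+1}\le F(t_j). \tag{6.1}$$

*Slack.* Choose a constant $\eta\in(0,1/8)$ with $(1-\eta)t_L>w$ and $(1-2\eta)^{-\gamma}\le1+\zeta/4$. Choose a constant $K>2w$ with $(K/2)^{-\gamma}\le\min\{\kappa,\zeta Q/4\}$.

*Cycle length.* In (a) with $\alpha\ge2$, choose an integer $h$ with $s(1+1/h)<\ell+1$. Otherwise take $h=1$.

*Scales.* If $\alpha\ge2$, take $x_j=1$. If $\alpha<2$, take $x_L=1$ and $x_j=(x_{j+1}H^{1-\delta})^{1/\gamma}$. In the latter case $x_0H=H^{1+(1-\delta)(s_{\ell+1}-1)}$, so a small constant $\delta>0$ gives

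$$m=o(x_0H),\qquad x_{j+1}Hx_j^{-\gamma}=H^\delta\gg\log n. \tag{6.2}$$

### 6.2 Step 1: Forging an Inlier

An *explored tree* of depth $\ell$ starts from an *open* root, whose type has law $\mu$ conditioned on weight at least some fixed $x\ge1$. Each open node of type $\xi$ receives children whose types form a Poisson process of intensity $\Lambda_\xi$. A rule, which may use the past and extra randomness, declares each child open or closed. Closed nodes have no children, and all nodes at depth $\ell$ are closed.

Given such a tree $\mathcal T$, form $G_N(\mathcal T)$ as follows. Add $N-|\mathcal T|$ *pool* nodes with independent types of law $\mu$. Join each pair of non-open nodes independently with probability $\phi$, and number the nodes at random. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $\ell\ge1$ and $c>0$.*

*(a) Whp $|\mathcal T|\le H^{s_\ell+c}$ and all weights in $\mathcal T$ are $H^{O(1)}$.*

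*(b) Join a node of given type $\xi$, with weight $H^{O(1)}$, to each of $n'$ pool nodes with probability $\phi$, where $|n'-n|\le n^{2/3}$. Up to total variation $n^{-\Omega(1)}$, the types of its neighbors form a Poisson process of intensity $\Lambda_\xi$, and given these, the non-neighbors have independent types of law $\mu$.*

*(c) If $n\le N\le n+n^{2/3}$, then $G_N(\mathcal T)$, with its types and root, is close in law to a clean sample with a uniformly random marked node conditioned to have weight at least $x$.*

We build one tree whose open nodes carry both an apparent type and a true type. Closed nodes have a single type. Give the root an apparent type from $\mu$ conditioned on weight at least $\rho_\ell$. Choose $a$ uniformly among the clusters other than the root's apparent cluster.

An open node at depth $\ell-j$ has *level* $j$. It will have an apparent type $(b,\tilde\theta)$ with $b\ne a$ and $\tilde\theta\ge\rho_j$. Its true type is defined to be $(a,\theta)$, where $\theta=\tilde\theta/\rho_j$. Generate its children with intensity $\Lambda_{b,\tilde\theta}$ and treat them independently:

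- A child in cluster $a$ is closed and *kept*.
- A child in a cluster $b'\ne a$ is closed and *kept* with probability $Q/(\rho_j\Pi_{bb'})\le1$.
- Any other child is opened if its weight is at least $\rho_{j-1}$. Otherwise it is closed and *fake*.

Since $\rho_0=\infty$, the process stops at depth $\ell$. With its apparent types, the result is an explored tree $\tilde{\mathcal T}$. Let $\mathcal T$ be obtained by deleting the fake nodes and giving the open nodes their true types.

We claim that $\mathcal T$ is an explored tree whose root has law $\mu$. The root's true cluster $a$ is uniform. Its true weight is Pareto, because a Pareto variable conditioned to exceed $\rho_\ell$ and then divided by $\rho_\ell$ has its original law.

Now take an open node of level $j$ and true type $(a,\theta)$. By Poisson thinning, its kept children have intensity $\theta HQ\,\nu$ in each cluster other than $a$, and $\theta H\rho_jQ\,\nu$ in cluster $a$. Put $y=\rho_{j-1}^{-\gamma}$. Restricting $\nu$ to $[\rho_{j-1},\infty)$ and dividing the weights by $\rho_{j-1}$ gives $y\nu$. So the true types of the open children form an independent Poisson process in cluster $a$, with intensity

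$$\theta H\sum_{b'\ne a}(\rho_j\Pi_{bb'}-Q)\,y\nu=\theta H\big(\rho_j(1-Q)-(1-P)\big)y\,\nu .$$

The total intensity in cluster $a$ is $\theta H\nu$ times

$$\rho_j\big(Q+(1-Q)y\big)-(1-P)y=P,$$

where the equality is the recursion $\rho_j=F(\rho_{j-1})$. Thus the true children have intensity exactly $\Lambda_{a,\theta}$, whatever $b$ is. Those in cluster $a$ are open independently with probability $1-\rho_jQ/P$, and the others are closed. This proves the claim.

Let $G=G_{n+m}(\tilde{\mathcal T})$. By Lemma 1(a), whp there are at most $m$ fake nodes. Declare them to be outliers, together with enough random pool nodes to make $m$ in all. The remaining graph, with its true types, is $G_n(\mathcal T)$. By Lemma 1(c), this is close to the law of the inlier graph with a uniformly random marked inlier.

The adversary samples $(G,\tilde\xi)$ from its conditional law in this construction, given the marked inlier graph and its types. The resulting joint law is close to the constructed one. Applying Lemma 1(c) to $\tilde{\mathcal T}$ gives the first assertion of Theorem 2. The second holds because only open nodes change type. ∎

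### 6.3 Step 2: An Attack with More Than $\sqrt n$ Outliers

Surplus outliers can be left isolated, so in regime (c) we may take $m=\lceil n^{1/2+c}\rceil$ with $c<1/6$.

Split the inliers, independently of the graph and types, into $J=\lceil5n/m\rceil$ groups $T_j$ of size at most $m/4$. For each $j\le J$ and $a\in[r]$, draw a Pareto weight $\theta_{ja}$ and a set $U_{ja}$ of outliers whose types are Poisson with intensity $\Lambda_{a,\theta_{ja}}$. The expected total size of these sets is $rJ\bar\theta H=o(m)$, so whp it is at most $m/4$. Let the remaining outliers form a set $O$ with independent types of law $\mu$. Join each $U_{ja}$ completely to $T_j$. Join every other pair containing an outlier with probability $\phi$.

Let $v$ be a uniformly random inlier, say $v\in T_j$, and choose $a\ne\sigma_v$ uniformly. The set $(I\cup O)\setminus T_j$ is a pool of between $n+m/2$ and $n+m$ nodes. By Lemma 1(b), the non-neighbors of $v$ in it are close to an independent pool, and whp there are at least $n$ of them.

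Now declare the inliers to be $v$, the set $U_{ja}$, and $n-1-|U_{ja}|$ of these non-neighbors. Give $v$ the type $(a,\theta_{ja})$, which has law $\mu$. The graph on these nodes is close to $G_n(\mathcal T)$ for an explored tree of depth one. By Lemma 1(c), it is close to a clean sample. The same observed graph therefore has a second explanation, with $m$ outliers, in which $v$ has changed cluster and no other common inlier has.

### 6.4 Step 3: Accuracy of the Vote

We work on the event of Lemma 3 below, which depends only on the inliers. No inlier is trimmed. Let $S$ be the set of surviving outliers and $Y$ the set of their inlier neighbors. At most $mD$ edges meet $S$, and $mD\le n^{1-\Omega(1)}$ in both regimes under study. So $Y$ is negligible. Lemma 3(ii) gives

$$\hat\theta_i\ge(1-o(1))\theta_i\quad(i\in I),\qquad\hat\theta_i=(1+o(1))\theta_i\quad(i\in I\setminus Y). \tag{6.3}$$

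In particular, all inlier voters lie in $I_K=\{i\in I:\theta_i\le2K\}$.

#### 6.4.1 The initial labels

Let $\mathbf X^*$ be the true partition matrix and let $\Delta_{ij}=\theta_i\theta_j\big(B_{\sigma_i\sigma_j}-\frac{p+q}2\big)$. Extend $\mathbf X^*$, $\mathbf\Delta$ and $\boldsymbol\theta$ by zero on $S$. We claim that, uniformly over feasible $\mathbf X$,

$$|\langle\mathbf X,\mathbf A-\lambda\mathbf d\mathbf d^T-\mathbf\Delta\rangle|=o(nH). \tag{6.4}$$

Edges meeting $S$ contribute at most $2mD$. Since $\|\mathbf d-H\boldsymbol\theta\|_1=o(nH)$ and $\|\boldsymbol\theta\|_1=O(n)$, replacing $\lambda\mathbf d\mathbf d^T$ by $\frac{p+q}2\boldsymbol\theta\boldsymbol\theta^T$ costs $o(nH)$.

It remains to treat $A_{ij}-\theta_i\theta_jB_{\sigma_i\sigma_j}$ on $I\times I$. For fixed $K'$, the entries outside $I_{K'}\times I_{K'}$ have $\ell_1$ norm $O(nHK'^{-\gamma})+o(nH)$, by Lemma 3(i)–(ii). The entries inside form a matrix of operator norm $O_{K'}(\sqrt H)$, and $\operatorname{Trace}\mathbf X\le2n$. Letting $n\to\infty$ and then $K'\to\infty$ proves (6.4).

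Optimality of $\hat{\mathbf X}$ now gives

$$\frac{p-q}2\sum_{i,j\in I}\theta_i\theta_j|\hat X_{ij}-X^*_{ij}|=\langle\mathbf\Delta,\mathbf X^*-\hat{\mathbf X}\rangle\le o(nH),$$

so $\|\hat{\mathbf X}-\mathbf X^*\|_1=o(n^2)$. All but $o(n)$ inlier rows are thus within $o(n)$ of their true rows, while distinct true rows are $\Omega(n)$ apart. One such good row from each cluster gives centers of cost $o(n^2)$. Hence each true row has its own optimal center within $o(n)$. After a permutation of the labels, $c_0$ is wrong on $o(n)$ inliers.

#### 6.4.2 Wrong labels

Let $W_k$ be the set of inlier voters with $c_k(i)\notin\{\sigma_i,\bot\}$, and let $S^\circ$ be the set of outlier voters. An inlier $i$ has at most $(Q+o(1))d_i$ inlier neighbors in any one foreign cluster, and the voting threshold is $(Q+3\kappa)d_i$. So if $c_{k+1}(i)\notin\{\sigma_i,\bot\}$, then

$$e(i,W_k)+e(i,S^\circ)\ge2\kappa\max\{d_i,H\}. \tag{6.5}$$

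Let $U$ be the set of inlier voters with $e(i,S^\circ)\ge\kappa H$. Voters have degree at most $KH$, so $|U|\le Km/\kappa$. By (6.5) and Lemma 3(iv), $|W_{k+1}|\le C|W_k|/H+|U|$, and all these sets have size $o(n)$ by induction. Therefore $|W_k|\le2|U|$ once $k>\log_2n$.

By the Moore bound, a graph on $z$ nodes with no cycle of length at most $2h$ has at most $z+z^{1+1/h}$ edges. Applied to $U\cup S^\circ$, this gives $\kappa H|U|\le Cm^{1+1/h}$. The final set $W$ of wrongly labelled inlier voters thus satisfies

$$|W|\le C\min\{m,\ m^{1+1/h}/H\}. \tag{6.6}$$

Moreover, (6.5) in the last round shows that

$$\hat c(i)\notin\{\sigma_i,\bot\}\ \Longrightarrow\ d_i\le Cm\qquad(i\in I). \tag{6.7}$$

#### 6.4.3 Correct labels

Let $Z$ be the set of inliers barred from voting by a short cycle. At most $m(KH+1)^h$ nodes lie on such cycles through an outlier. With Lemma 3(v), this shows that $Z$ is negligible.

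Let $E_k=\{i\in I_K:c_k(i)\ne\sigma_i\}$ and $\Gamma_k=(E_k\cup Y\cup Z)\cap I_K$. An inlier outside $\Gamma_k$ with weight below $K/2$ is a correctly labelled voter.

Suppose that $i\in I\setminus Y$ and $e(i,\Gamma_k)<\kappa H$. By Lemma 3(ii) and the choice of $K$, the label $\sigma_i$ receives at least $(P-2\kappa-o(1))d_i$ votes at $i$. Every other label receives at most $(Q+\kappa+o(1))d_i$. So $c_{k+1}(i)=\sigma_i$.

Lemma 3(iv) now gives $|E_{k+1}|\le|Y|+C|\Gamma_k|/H$, so $\Gamma_k$ is negligible for $k>\log_2n$. In the last round, every inlier outside $Y$ with no neighbor in $\Gamma_k$ is labelled correctly. By Lemma 3(iii), the set

$$E=Y\cup Z\cup\{i\in I:\hat c(i)\ne\sigma_i\}$$

is negligible.

### 6.5 Step 4: Analysis of the Audit

#### 6.5.1 No error survives

Define the *impostors* at level $j$ by

$$M_j=\{i\in R_j\cap I:\ \hat c(i)\ne\sigma_i,\ \ \hat\theta_i<(1-\eta)t_j\theta_i\}.$$

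Since $\theta_i\ge1$, every inlier with a wrong output lies in $M_L$. We claim that

$$i\in M_{j+1}\ \Longrightarrow\ e(i,M_j)\ge\tfrac12\eta P\,\theta_iHx_j^{-\gamma}. \tag{6.8}$$

Write $a=\sigma_i$, $x=x_j$ and $t=t_j$. Consider the inlier neighbors $v$ of $i$ that either have $\theta_v\ge tx$, or have $\sigma_v=a$ and $\theta_v\ge x$. By Lemma 3(ii), their number is

$$(1+o(1))\,\theta_iHx^{-\gamma}\big(P+(1-P)t^{-\gamma}\big). \tag{6.9}$$

For $\alpha<2$ the lemma applies by (6.2), because $\theta_i>\hat\theta_i/t_{j+1}\ge qx_{j+1}/(2p)$.

Every such $v$ outside $M_j$ is counted in $N_j(i,a)$. Indeed, (6.3) gives $\hat\theta_v\ge(1-\eta)x$, and it gives the third condition of (3.2) if $\theta_v\ge tx$. Suppose instead that $\sigma_v=a$ and the first two conditions of (3.2) fail. Then $v$ is a mislabelled member of $R_j$. As $v\notin M_j$, we have $\hat\theta_v\ge(1-\eta)t\theta_v$, so the third condition holds.

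On the other hand, $i$ passes (3.3) and $a\ne\hat c(i)$. Using $\hat\theta_i<(1-\eta)t_{j+1}\theta_i$ and (6.1), we get

$$N_j(i,a)\le(1-\eta)\,\theta_iHx^{-\gamma}\big(P+(1-P)t^{-\gamma}\big).$$

Subtracting this from (6.9) proves (6.8).

If $\alpha<2$, then $M_0$ is empty by (6.2) and (6.7). By (6.8), every $M_j$ is empty.

If $\alpha\ge2$, then $M_j\subseteq W\subseteq I_K$, so (6.8) and Lemma 3(iv) give $|M_{j+1}|\le C|M_j|/H$. In regime (a), (6.6) and the choice of $h$ give $|M_0|=o(H^\ell)$, so $M_\ell$ is empty. In regime (b), $|M_L|\le2^{-L}n<1$.

#### 6.5.2 Few nodes are rejected

Let $i\in I\setminus E$ have $\theta_i\ge\frac34x_{j+1}$, and let $a\ne\sigma_i$. All neighbors of $i$ are inliers. Call a neighbor *regular* if it lies in $R_j\setminus E$.

A regular neighbor counted in $N_j(i,a)$ either has weight at least $(1-2\eta)t_jx_j$, or lies in cluster $a$ and has weight at least $(1-2\eta)x_j$. By Lemma 3(ii) and the choice of $\eta$, there are at most

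$$(1+\zeta/4+o(1))\,d_ix_j^{-\gamma}\big(Q+(1-Q)t_j^{-\gamma}\big)$$

of these. So $i$ passes (3.3) if each count includes at most $\frac12\zeta Qd_ix_j^{-\gamma}$ irregular neighbors.

For $\alpha\ge2$, let $D_j=(E\cap I_K)\cup\{i\in I:\theta_i<K/2,\ i\notin R_j\}$, and note that $D_0\subseteq E$. An irregular neighbor of $i$ lies in $D_j$ or has weight at least $K/2$. At most $(\zeta Q/4+o(1))d_i$ neighbors are of the second kind. So each node of $D_{j+1}\setminus E$ has at least $\zeta QH/5$ neighbors in $D_j$. Lemma 3(iv) gives $|D_{j+1}|\le|E|+C|D_j|/H$, and hence $|D_L|\le2|E|$.

For $\alpha<2$, we claim that $R_j$ contains every inlier of weight at least $\frac34x_j$ whose distance from $E$ in the inlier graph exceeds $j$. This is clear for $j=0$. If $i$ is such a node for $j+1$, then each counted neighbor has distance greater than $j$ from $E$ and weight at least $(1-2\eta)x_j\ge\frac34x_j$. By induction it is regular, so $i\in R_{j+1}$. Finally, $x_L=1$, and the inliers within distance $L=\ell$ of $E$ form a negligible set by Lemma 3(iii).

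In both cases, all but a negligible set of the inliers with $\theta_i\le w$ lie in $R_L\setminus E$. These have $\hat\theta_i\le w+o(1)<(1-\eta)t_L$, so they are labelled.

### 6.6 Concluding the proof

Step 4 proves Theorem 1(i), and Step 1 proves Theorem 2.

For Theorem 1(ii), Steps 1 and 2 each provide a graph with two explanations. The node $v$ is an inlier in both, with different clusters. All but $o(n)$ nodes are inliers in both, with the same cluster. In Step 1, the second explanation uses the apparent types and takes $v$ and $n-1$ other random nodes as inliers. It is close to the output of the mimicking adversary, conditioned on an event of constant probability $\rho_\ell^{-\alpha}$.

A sound procedure therefore whp makes no error under either explanation. If it labels $v$, then every common inlier with the same label must also change cluster between the explanations. So the class of $v$ has size $o(n)$. There are at most $r$ classes, so a uniformly random inlier lies in such a class with probability $o(1)$.

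Step 2 thus gives $\mathbb P(v\text{ is labelled})\to0$, which settles regime (c). Step 1 gives, under the mimicking adversary,

$$\mathbb P(v\text{ is labelled}\mid\theta_v\ge\rho_\ell)\to0 .$$

This settles regime (a), where the case $\ell=0$ is vacuous. In regime (b) it holds for every fixed $\ell$, and $\rho_\ell\downarrow\rho_*$ finishes the proof. ∎

### 6.7 Technical Lemmas

**Lemma 2** (Lei and Rinaldo, 2015, Theorem 5.2). *Let $\mathbf A$ be the adjacency matrix of a graph on $n$ nodes with independent edges, each of probability at most $\bar d/n$, where $\bar d\ge\log n$. Then $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt{\bar d}$ with probability at least $1-1/n$.*

**Lemma 3.** *Each of the following holds whp, and hence they hold simultaneously for any bounded number of parameter choices.*

*(i) All weights are at most $n^{1/\alpha}\log n$, and each cluster has $(1/r+o(1))n$ nodes. For fixed $x\ge1$, we have $\sum_i\theta_i\mathbf 1\{\theta_i\ge x\}=(\bar\theta x^{-\gamma}+o(1))n$.*

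*(ii) Let $1\le x\le H^{O(1)}$ and $yHx^{-\gamma}/\log n\to\infty$. Uniformly over clusters $b$ and inliers $i$ with $\theta_i\ge y$, node $i$ has $(1+o(1))\theta_iH\Pi_{\sigma_ib}x^{-\gamma}$ inlier neighbors in cluster $b$ with weight at least $x$.*

*(iii) For fixed $c>0$, the inlier neighbors of any set of at most $n^{1-c}$ inliers form a negligible set.*

*(iv) For fixed $K$, the adjacency matrix on $I_K$ is within $C\sqrt H$, in operator norm, of its mean given the types. For fixed $\kappa'>0$ and all $U\subseteq I_K$ of size $o(n)$, at most $C|U|/H$ nodes $i\in I_K$ have $e(i,U)\ge\kappa'H$.*

*(v) For fixed $K$ and $h$, at most $n^{o(1)}$ nodes lie on cycles of length at most $2h$ inside $I_K$.*

*Proof.* Part (i) follows from a union bound and the law of large numbers.

For (ii), condition on $\xi_i$ with $\theta_i\le n^{1/\alpha}\log n$. The count is binomial. The truncation in $\phi$ lowers its mean by a relative amount at most $(\theta_ipx)^\gamma=o(1)$. So the mean is as stated and is much larger than $\log n$. Chernoff's inequality and a union bound apply.

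For (iii), Markov's inequality bounds the sum of all weights above $n^{c/2}$ by $n^{1-c\gamma/2}\log n$. The set therefore has total weight at most $n^{1-c/2}+n^{1-c\gamma/2}\log n$. By (ii), its number of inlier neighbors is at most $2H$ times this.

For (iv), apply Lemma 2 given the types. The conditional mean matrix has entries at most $4K^2p$, so its row sums over $U$ are $o(H)$. If $z$ nodes have $e(i,U)\ge\kappa'H$, applying the centered matrix to the indicator of $U$ gives $z(\kappa'H/2)^2\le C^2H|U|$.

For (v), the expected number of cycles of length $l$ is at most $(4K^2np)^l=H^{O(1)}$. ∎

## Appendix A. Proof of Lemma 1

**(a)** We may assume that all nodes at depth less than $\ell$ are open. Let $Z_j$ and $\Theta_j$ be the size and total weight of generation $j$. Fix $\varepsilon>0$ and $0<g<\min\{\gamma,1\}$. Then $\mathbb E[Z_{j+1}\mid\Theta_j]=H\Theta_j$, and subadditivity gives

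$$\mathbb E[\Theta_{j+1}^g\mid Z_{j+1}]\le Z_{j+1}\int x^g\,d\nu=CZ_{j+1}.$$

By Markov's inequality, whp

$$\Theta_0\le H^\varepsilon,\qquad Z_{j+1}\le H^{1+\varepsilon}\Theta_j,\qquad\Theta_{j+1}\le(H^\varepsilon Z_{j+1})^{1/g}.$$

As $\varepsilon\to0$ and $g\to\min\{\gamma,1\}$, the resulting exponent of $H$ in the bound on $Z_j$ tends to $s_j$.

**(b)** Write $\xi=(a,\theta)$, $f=\phi(\xi,\cdot)$ and $\bar f=\int f\,d\mu=n^{-1+o(1)}$. The number of neighbors is $\mathrm{Bin}(n',\bar f)$, which is within $n'\bar f^2$ of a Poisson law. Given this number, all types are independent. The neighbors have law $f\mu/\bar f$, and the non-neighbors have law $\mu'=(1-f)\mu/(1-\bar f)$.

The distance between Poisson processes of intensities $n'f\mu$ and $\Lambda_\xi$ is at most the total mass of $|n'f\mu-\Lambda_\xi|$. This mass is at most

$$|n'-n|\bar f+Cn(\theta p)^\alpha\le n^{-1/3+o(1)}+n^{1-\alpha+o(1)}.$$

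For the non-neighbors, fix $1<g<\min\{\alpha,2\}$. The squared Hellinger distance between $\mu'$ and $\mu$ is at most

$$\int\Big(\frac{d\mu'}{d\mu}-1\Big)^2d\mu\le4\int f^2\,d\mu\le4\int f^g\,d\mu\le C(\theta p)^g=n^{-g+o(1)}.$$

Squared Hellinger distance is subadditive over products. Replacing $\mu'$ by $\mu$ for all non-neighbors therefore costs at most $n^{(1-g)/2+o(1)}$ in total variation.

**(c)** Explore the clean sample from its marked node, using the rule of the tree. To process an open node, reveal its edges to all unprocessed nodes and the types of its new neighbors. Stop if the bounds in (a) are exceeded.

At each step, an edge to a previously discovered unprocessed node appears with probability at most $n^{-1+o(1)}$. By (b), at cost $n^{-\Omega(1)}$ we may replace the new neighbors by a Poisson family and the undiscovered nodes by an independent pool. There are $H^{O(1)}=n^{o(1)}$ steps, so the total cost is $o(1)$. By (a), the modified exploration whp does not stop early.

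When it ends, the unrevealed pairs are exactly the pairs of non-open nodes. Given the types, these are joined independently with probability $\phi$. This is the definition of $G_N(\mathcal T)$. ∎

## References

- Balcan, M.-F., Blum, A., Hanneke, S. and Sharma, D. (2022). Robustly-reliable learners under poisoning attacks. *COLT*.
- Bojchevski, A. and Günnemann, S. (2019). Certifiable robustness to graph perturbations. *NeurIPS*.
- Buss, J. and Goldsmith, J. (1993). Nondeterminism within P. *SIAM J. Comput.* 22.
- Cai, T. T. and Li, X. (2015). Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Ann. Statist.* 43.
- Chen, Y., Li, X. and Xu, J. (2018). Convexified modularity maximization for degree-corrected stochastic block models. *Ann. Statist.* 46.
- Ding, J., Hua, Y., Lindberg, K., Steurer, D. and Storozhenko, A. (2025). Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.
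- Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.
- Gulikers, L., Lelarge, M. and Massoulié, L. (2018). An impossibility result for reconstruction in the degree-corrected stochastic block model. *Ann. Appl. Probab.* 28.
- Häggström, O. (1996). The random-cluster model on a homogeneous tree. *Probab. Theory Related Fields* 104.
- Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A. and Steurer, D. (2026). Optimal robust community detection. arXiv:2611.25157.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.
- Liu, A. and Moitra, A. (2022). Minimax rates for robust community detection. *FOCS*; arXiv:2207.11903.
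- Makarychev, K., Makarychev, Y. and Vijayaraghavan, A. (2016). Learning communities in the presence of errors. *COLT*.
- Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.
- Qian, X., Chen, Y. and Minca, A. (2019). Clustering degree-corrected stochastic block model with outliers. arXiv:1906.03305.
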